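# A Short Proof of Corrected Guarantees for Causal Logistic Bandits with Counterfactual Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Tian and Quinn (2025) state that their primal-dual algorithm CCLB has regret and counterfactual fairness violations of order $\sqrt T$. That theorem is false as printed, so it has no proof at full strength. We give a short, self-contained proof of a corrected version. If the decision and the optimistic parameter are chosen jointly, the claimed regret bound holds under the original assumptions. The claimed violation bound holds for the signed sum of violations, up to an explicit coverage factor. With a larger coverage factor in both bounds, the same proof handles the unmodified algorithm. It needs one application of Ville's inequality, and every other step is deterministic. A two-dimensional example shows why each correction is needed.

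## 1. Introduction

A decision is counterfactually fair if its expected outcome would change little under a different value of a specified attribute. Chen et al. (2025) impose this requirement on a logistic bandit whose reward and constraint share one unknown parameter. Their Theorem 1 asserts that, with probability at least $1-\alpha$, CCLB satisfies

$$
\begin{aligned}
\mathcal R_+(T)&=\widetilde{\mathcal O}\big(\rho nS\sqrt T+\rho n^2S^2\kappa_{\mathcal Z}+\rho\sqrt T\big),\\
\mathcal V(T)&=\widetilde{\mathcal O}\big(nS\sqrt T+n^2S^2\kappa_{\mathcal Z}+\sqrt T\big).
\end{aligned}\tag{1}
$$

Here $\mathcal R_+$ is the regret against the best randomized fair policy, and $\mathcal V$ sums the positive parts of the violations. Section 2 defines the remaining notation.

Statement (1) fails for three separate reasons.

1. A randomized comparator can offset unfair decisions by fair ones, while $\mathcal V$ denies this to the learner.
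2. Factual rewards may reveal nothing about counterfactual ones, as Huh et al. (2026) showed.
3. CCLB is optimistic about the reward but acts on the Lagrangian, and this can cause linear regret.

We therefore do not prove (1) as printed. We prove corrected statements with the same rates, by a much shorter argument.

### 1.1. Our Contributions

- We prove a corrected form of (1), keeping the original confidence set, step size and dual update (Theorem 1). The proof consists of Section 3.3 and Appendices A–C. It uses no lemma of Chen et al. (2025) and quotes no bandit or online learning theorem.
- Two elementary steps do most of the simplifying. A second difference of the loss bounds the width of the confidence set, with no further concentration inequality. A drift argument bounds the violations, with no duality theory.
- We prove all three failures of (1) on one example (Proposition 5). To our knowledge, the first and third counterexamples are new for this problem.

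**Table 1.** Bounds up to constants and logarithms, with $b(\Gamma)=nS\sqrt{\Gamma T}+n^2S^2\kappa_{\mathcal Z}\Gamma$. The coverage factors $\Gamma_{\rm cf}\le\Gamma_{\rm all}$ are given in Definition 1. $\overline{\mathcal V}$ is the signed violation, and $\mathcal R$ is the regret against the best fair decision.

| Result | Decision rule | Regret | Violation |
|---|---|---|---|
| Claim (1), false | original | $\mathcal R_+\lesssim\rho\, b(1)$ | $\mathcal V\lesssim b(1)$ |
| Theorem 1(a) | joint | $\mathcal R_+\lesssim b(1)+\rho\sqrt T$ | $\overline{\mathcal V}\lesssim b(\Gamma_{\rm cf})$ |
| Theorem 1(b) | original | $\mathcal R_+\lesssim\rho\, b(\Gamma_{\rm all})$ | $\overline{\mathcal V}\lesssim b(\Gamma_{\rm all})$ |
| Theorem 2 | screening | $\mathcal R\lesssim b(1)$ | $\mathcal V\lesssim b(\Gamma_{\rm cf})$ |

### 1.2. Related Work

Two lines of work are closest to this paper.

The first concerns counterfactually fair bandits. The argument of Chen et al. (2025) uses a regret theorem for improper online logistic regression, two applications of Freedman's inequality, a covering argument, integral self-concordance bounds, a self-bounding inequality and two duality theorems. None of these is needed here. Huh et al. (2026) note that this argument treats signed violations, and they prove that some coverage condition is necessary. Our Proposition 5(ii) is a version of their example. Under a pooled full-rank condition they obtain matching upper and lower bounds of order $T^{2/3}$. As they report, Chen et al. (2026) instead assume covariate diversity and add forced exploration. Both papers analyze algorithms other than CCLB, and we know of no earlier corrected proof for CCLB itself.

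The second line supplies our tools. The confidence set is due to Lee et al. (2024a). We prove its validity by the argument of Lee et al. (2024b), whose shrunken-ball device goes back to Blum & Kalai (1999). Clerico et al. (2025, Theorem 2.4) use the fact that the labels cancel in a midpoint difference of the loss. We apply this cancellation along a segment inside the confidence set. Confining $\kappa_{\mathcal Z}$ to a Taylor remainder follows Faury et al. (2020) and Abeille et al. (2021), and the determinant potential is standard (Abbasi-Yadkori et al., 2011). Our dual analysis adapts the deterministic queue bounds of Neely (2010). Drift methods for constrained bandits appear in Liu et al. (2021) and Zhou & Ji (2022).

### 1.3. Preliminaries

Write $\|z\|_H^2=z^\top Hz$ and $g(u)=1/(1+e^{-u})$. Since $\dot g=g(1-g)$ and $\ddot g=(1-2g)\dot g$,

$$
|\ddot g|\le\dot g\le\tfrac14,\qquad \dot g(u+v)\ge e^{-|v|}\dot g(u).\tag{2}
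$$

Ville's inequality (Ville, 1939) states that a nonnegative supermartingale with initial value at most $m$ stays at most $m/\alpha$ at all times, with probability at least $1-\alpha$.

## 2. The Framework of Constrained Causal Logistic Bandits

### 2.1. Logistic bandits with a causal model

In round $t$ the learner sees a context $(w_t,m_t,a_t)$, where $a_t$ is the specified attribute, and a finite decision set $\mathcal D_t$ that may depend on the context. Let $a_t'$ be the counterfactual attribute. A known map $f:\mathcal Z\to\mathbb R^n$ gives the factual and counterfactual features

$$
x_t(d)=f(d,a_t,w_t,m_t),\qquad x_t'(d)=f(d,a'_t,w_t,m_t).
$$

The causal model enters only through these vectors. The learner picks $d_t\in\mathcal D_t$, and we write $x_t=x_t(d_t)$ and $x_t'=x_t'(d_t)$. It then observes $y_t\in\{0,1\}$, whose mean given everything so far is $g(x_t^\top\theta_*)$.

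### 2.2. Counterfactual fairness as a soft constraint

For a threshold $0\le\tau<1$, define the reward and the constraint value

$$
r_t(d,\theta)=g(x_t(d)^\top\theta),\qquad
c_t(d,\theta)=\big|g(x_t(d)^\top\theta)-g(x'_t(d)^\top\theta)\big|-\tau .
$$

We omit $\theta$ when it equals $\theta_*$, and extend both functions linearly to distributions on $\mathcal D_t$. Let the decision $d_t^*$ and the distribution $\pi_t^*$ maximize $r_t$ subject to $c_t\le0$, among decisions and among distributions respectively. With sums over $t=1,\dots,T$, set

$$
\begin{aligned}
\mathcal R(T)&=\sum_t\big(r_t(d_t^*)-r_t(d_t)\big), &
\mathcal R_+(T)&=\sum_t\big(r_t(\pi_t^*)-r_t(d_t)\big),\\
\overline{\mathcal V}(T)&=\sum_t c_t(d_t), &
\mathcal V(T)&=\sum_t[c_t(d_t)]_+ .
\end{aligned}
$$

Then $\mathcal R\le\mathcal R_+$ and $\overline{\mathcal V}\le\mathcal V$. Chen et al. (2025) define the violation as $\mathcal V$ in their Equation (7), but work with $\overline{\mathcal V}$ from their Equation (69) onward.

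### 2.3. Model assumptions and definition

The assumptions are the original ones. We normalize $S\ge1$, since $S$ is only an upper bound and may be enlarged.

**Assumption 1.** $\theta_*$ lies in a known compact subset $\Theta$ of $\mathcal B=\{\theta:\|\theta\|_2\le S\}$.

**Assumption 2.** $\|z\|_2\le1$ for all $z\in f(\mathcal Z)$.

**Assumption 3 (Slater).** For some $\delta\in(0,1]$, every round has a distribution $\pi_{t,0}$ with $c_t(\pi_{t,0})\le-\delta$.

Fix $\alpha\in(0,1]$ and put

$$
\kappa_{\mathcal Z}=\sup_{z\in f(\mathcal Z)}\frac1{\dot g(z^\top\theta_*)},\qquad
H_t=I+\sum_{s\le t}\dot g(x_s^\top\theta_*)\,x_sx_s^\top,
$$

$$
\Lambda_t=n\log\Big(e+\frac{St}{4n}\Big)+\log\frac1\alpha,\qquad \Lambda=\Lambda_T=\widetilde{\mathcal O}(n).
$$

**Definition 1 (Coverage factor).** For $z_1,\dots,z_T\in f(\mathcal Z)$, let

$$
\Gamma(z_{1:T})=\max\Big\{1,\ \frac1\Lambda\sum_t\dot g(z_t^\top\theta_*)\,\|z_t\|^2_{H_t^{-1}}\Big\}.
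$$

Set $\Gamma_{\rm cf}=\Gamma(x'_{1:T})$. Let $\Gamma_{\rm all}$ be the largest value of $\Gamma(z_{1:T})$ over all choices $z_t\in\mathcal X_t:=\{x_t(d),x_t'(d):d\in\mathcal D_t\}$.

These factors depend on the run. They measure how well the played features cover the features at which predictions are needed. The original argument applies a bound for played features to unplayed ones, which in effect treats these factors as constants. Proposition 4 gives a condition on the instance that bounds them.

## 3. Methods and Guarantees

### 3.1. Convex confidence set

Let

$$
\mathcal L_t(\theta)=\sum_{s<t}\big[\log(1+e^{x_s^\top\theta})-y_sx_s^\top\theta\big]
$$

be the negative log-likelihood. It is convex and $t$-Lipschitz. Let $\hat\theta_t$ minimize it over $\mathcal B$. CCLB uses the set

$$
\mathcal C_t=\{\theta\in\Theta:\mathcal L_t(\theta)-\mathcal L_t(\hat\theta_t)\le\beta_t^2\},\qquad
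\beta_t^2=10n\log\Big(e+\frac{St}{4n}\Big)+2(e-2+S)\log\frac1\alpha .
$$

We need only the immediate bounds $\Lambda_t+9n\le\beta_t^2\le10S\Lambda_t$.

**Proposition 1.** *For any learner, the event*

$$
\mathcal E=\{\mathcal L_t(\theta_*)-\mathcal L_t(\hat\theta_t)\le\Lambda_t+8n\ \text{ for all }t\le T\}
$$

*has probability at least $1-\alpha$. On $\mathcal E$, for every $t\le T$, we have $\theta_*\in\mathcal C_t$ and*

$$
\|\theta-\theta_*\|_{H_t}^2\le900S^2\Lambda\qquad\text{for all }\theta\in\mathcal C_t.
$$

Appendix A contains the proof.

### 3.2. Online learning algorithm

**Algorithm 1 (CCLB).** Set $\eta=\sqrt T/\rho$ and $\phi_1=0$. In round $t$:

1. Choose $(d_t,\theta_t)\in\mathcal D_t\times\mathcal C_t$ by one of two rules, fixed in advance.
   - *Original rule.* First $\theta_t$ maximizes $\max_d r_t(d,\theta)$. Then $d_t$ maximizes $r_t(d,\theta_t)-\phi_tc_t(d,\theta_t)$.
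   - *Joint rule.* The pair $(d_t,\theta_t)$ maximizes $r_t(d,\theta)-\phi_tc_t(d,\theta)$.
2. Play $d_t$ and observe $y_t$. Write $\hat r_t=r_t(d_t,\theta_t)$ and $\hat c_t=c_t(d_t,\theta_t)$.
3. Set $\phi_{t+1}=\mathrm{Proj}_{[0,\rho]}(\phi_t+\hat c_t/\eta)$.

Ties are broken by a fixed measurable rule. If $\mathcal C_t$ is empty, which cannot happen on $\mathcal E$, use $\Theta$ in its place. The original rule is line 4 of Algorithm 1 in Chen et al. (2025), with the estimates evaluated at the optimistic parameter as in their Appendices F and G.

### 3.3. Regret and constraint violation bounds

Define

$$
B(\Gamma)=15S\Lambda\sqrt{\Gamma T}+113S^2\Lambda^2\kappa_{\mathcal Z}\Gamma
=\widetilde{\mathcal O}\big(nS\sqrt{\Gamma T}+n^2S^2\kappa_{\mathcal Z}\Gamma\big).
$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $\rho\ge2/\delta$. The following bounds hold on $\mathcal E$, and hence with probability at least $1-\alpha$.*

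*(a) Under the joint rule,*

$$
\mathcal R_+(T)\le B(1)+\tfrac12\rho\sqrt T,\qquad
\overline{\mathcal V}(T)\le2B(\Gamma_{\rm cf})+\sqrt T .
$$

*(b) Under the original rule,*

$$
\mathcal R_+(T)\le3\rho B(\Gamma_{\rm all})+\tfrac12\rho\sqrt T,\qquad
\overline{\mathcal V}(T)\le5B(\Gamma_{\rm all})+\sqrt T .
$$

**Remark 1.** The regret bound in (a) involves no coverage factor. It improves the first line of (1) by removing $\rho$ from the first two terms. The other three bounds have the rates in (1) whenever the relevant coverage factor is $\widetilde{\mathcal O}(1)$.

The theorem follows from two deterministic statements, proved in Appendices B and C. Write $e_t(z)=|g(z^\top\theta_t)-g(z^\top\theta_*)|$ for the prediction error at $z$.

**Proposition 2.** *On $\mathcal E$, any parameters $\theta_t\in\mathcal C_t$ and features $z_t\in f(\mathcal Z)$ satisfy*

$$
\sum_te_t(z_t)\le B(\Gamma(z_{1:T})).
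$$

*For the played features, $\Gamma(x_{1:T})=1$.*

**Proposition 3.** *Let $T\ge4$, let Assumption 3 hold, and let $\rho\ge2/\delta$. Suppose that numbers $\xi_t\ge0$ satisfy*

$$
\hat r_t-\phi_t\hat c_t\ \ge\ r_t(d)-\phi_tc_t(d)-(1+2\phi_t)\xi_t
\qquad\text{for all }t\le T,\ d\in\mathcal D_t.\tag{3}
$$

*Then*

$$
\sum_t\big(r_t(\pi_t^*)-\hat r_t\big)\le\tfrac12\rho\sqrt T+(1+2\rho)\sum_t\xi_t,
\qquad
\sum_t\hat c_t\le\sqrt T+3\sum_t\xi_t .
$$

**Proof of Theorem 1.** For $T\le3$ the bounds are trivial, since both quantities are at most $T$. Let $T\ge4$. The triangle inequality gives, for every $d$,

$$
|r_t(d,\theta_t)-r_t(d)|=e_t(x_t(d)),\qquad
|c_t(d,\theta_t)-c_t(d)|\le e_t(x_t(d))+e_t(x_t'(d)).\tag{4}
$$

Apply (4) at $d=d_t$, sum over $t$, and use Propositions 2 and 3. Whenever (3) holds, this yields

$$
\begin{aligned}
\mathcal R_+(T)&\le B(1)+\tfrac12\rho\sqrt T+(1+2\rho)\sum_t\xi_t,\\
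\overline{\mathcal V}(T)&\le B(1)+B(\Gamma_{\rm cf})+\sqrt T+3\sum_t\xi_t .
\end{aligned}
$$

Under the joint rule, (3) holds with $\xi_t=0$ because $\theta_*\in\mathcal C_t$. This proves (a).

Under the original rule, the choice of $d_t$ and (4) give (3) with $\xi_t=\max_{z\in\mathcal X_t}e_t(z)$. Proposition 2, applied to the maximizers, gives $\sum_t\xi_t\le B(\Gamma_{\rm all})$. Since $1\le\Gamma_{\rm cf}\le\Gamma_{\rm all}$ and $2+2\rho\le3\rho$, this proves (b). ∎

### 3.4. Round-wise violations and a sufficient condition for coverage

Theorem 1 keeps $\mathcal R_+$ and relaxes $\mathcal V$. One can instead keep $\mathcal V$ and relax $\mathcal R_+$, using optimistic screening as in Huh et al. (2026, Section 5.1).

**Theorem 2.** *Let Assumptions 1–3 hold. Let $(d_t,\theta_t)$ maximize $r_t(d,\theta)$ over the pairs in $\mathcal D_t\times\mathcal C_t$ with $c_t(d,\theta)\le0$, with an arbitrary choice if there is no such pair. Then, on $\mathcal E$,*

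$$
\mathcal R(T)\le B(1),\qquad\mathcal V(T)\le2B(\Gamma_{\rm cf}).
$$

*Proof.* The pair $(d_t^*,\theta_*)$ is a candidate, so $\hat r_t\ge r_t(d_t^*)$ and $\hat c_t\le0$. By (4), round $t$ has regret at most $e_t(x_t)$ and violation $[c_t(d_t)]_+\le e_t(x_t)+e_t(x_t')$. Sum these bounds using Proposition 2. ∎

The next condition is a form of covariate diversity. It depends on the instance alone.

**Proposition 4.** *Suppose each context is drawn from a fixed distribution, independently of the past, and determines $\mathcal D_t$. Suppose there is $\sigma>0$ such that, for every measurable map from contexts to available decisions, the resulting factual feature $x$ satisfies $\mathbb E[\dot g(x^\top\theta_*)xx^\top]\succeq\sigma I$. Then, under any of the three rules, with probability at least $1-\alpha$,*

$$
\Gamma_{\rm all}\le\max\Big\{1,\ \frac{\log(en/\alpha)\log(eT)}{2\sigma\Lambda}\Big\}.
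$$

Appendix D contains the proof. For fixed $\sigma$, the unmodified CCLB thus has $\mathcal R_+$ and $\overline{\mathcal V}$ of order $\sqrt T$ up to logarithms, with probability at least $1-2\alpha$. For $\sigma$ of order $1/n$, the rates are exactly those in (1).

## 4. Counterexamples

**Instance.** Take $n=2$, $S=2$ and $\tau=1/4$. Let $w_t,m_t$ be constant, let $a_t$ be uniform on $\{-1,1\}$, and let $a_t'=-a_t$ and $\mathcal D_t=\{0,a_t\}$. Define

$$
f(d,a)=\begin{cases}(0,0)&d=0,\\(1,0)&d=a,\\(0,1)&d=-a,\end{cases}
\qquad\theta^\pm=(\log3,\ \pm\log3).
$$

The rewards and constraint values are as follows.

| Decision | Reward under $\theta^\pm$ | $c_t$ under $\theta^+$ | $c_t$ under $\theta^-$ |
|---|---|---|---|
| $0$ | $1/2$ | $-1/4$ | $-1/4$ |
| $a_t$ | $3/4$ | $-1/4$ | $1/4$ |

Both parameters satisfy Assumptions 1–3, with $\delta=1/4$ and $\kappa_{\mathcal Z}=16/3$. For $\rho=8$, both bounds in (1) therefore read $\widetilde{\mathcal O}(\sqrt T)$.

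**Proposition 5.** *On this instance:*

*(i) If $\theta_*=\theta^-$, every sequence of decisions has $\mathcal R_+(T)+\mathcal V(T)=T/8$.*

*(ii) Let $\Theta=\mathcal B$. Every learner has either $\mathbb P(\mathcal R(T)\ge T/16)\ge\frac12$ under $\theta^+$, or $\mathbb P(\overline{\mathcal V}(T)\ge T/8)\ge\frac12$ under $\theta^-$.*

*(iii) Let $T\ge4$, $\rho\ge8$ and $\theta_*=\theta^+$. Let $\Theta$ be the segment from $\theta^+$ to $\theta^\circ=\theta^-+(1/T,0)$. Then, on $\mathcal E$, the original rule has $\mathcal R(T)\ge T/8-\sqrt T/2$.*

*Proof.* Let $N$ count the rounds with $d_t\ne0$.

(i) The comparator $\pi_t^*$ is uniform on $\mathcal D_t$ and earns $5/8$. Hence $\mathcal R_+=T/8-N/4$, while $\mathcal V=N/4$.

(ii) Every factual feature has second coordinate zero, so $N$ has the same law under both parameters. Under $\theta^+$ we have $\mathcal R=(T-N)/4$. Under $\theta^-$ we have $\overline{\mathcal V}=N/2-T/4$. One of the events $N\le3T/4$ and $N>3T/4$ has probability at least $1/2$.

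(iii) The segment lies in $\mathcal B$. The loss depends only on the first coordinate, so $\mathcal L_t(\theta^\circ)\le\mathcal L_t(\theta^+)+1$ for $t\le T$. On $\mathcal E$ this gives $\theta^\circ\in\mathcal C_t$, because $\Lambda_t+8n+1\le\beta_t^2$. The point $\theta^\circ$ is the unique maximizer of $\max_dr_t(d,\theta)$ over $\Theta$, so $\theta_t=\theta^\circ$ in every round.

Proposition 3 is deterministic, and Assumption 3 also holds for $\theta^\circ$. We may therefore apply it with $\theta^\circ$ in place of $\theta_*$ and $\xi_t=0$. This gives $N/2-T/4\le\sum_t\hat c_t\le\sqrt T$. Substitute into $\mathcal R=(T-N)/4$. ∎

Part (i) refutes (1) even for a learner that knows $\theta_*$. It does not rely on poor coverage: replacing the feature $(0,1)$ by $(-1,0)$ preserves (i) and makes $\Gamma_{\rm cf}=1$. Part (ii) shows that some dependence on coverage is needed even for the weakest pair of criteria. Part (iii) shows that the regret bound in Theorem 1(a) cannot hold for the original rule.

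## 5. Conclusion

The main theorem of Chen et al. (2025) does not hold as printed. Its regret bound holds in full once optimism is applied to the Lagrangian. Its violation bound holds for signed violations, up to a coverage factor. The proof needs only a likelihood ratio martingale, a second difference and telescoping sums. We do not claim that the dependence on the coverage factors is optimal.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Abeille, M., Faury, L., and Calauzènes, C. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*, 2021.

Ahlswede, R. and Winter, A. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3), 2002.

Blum, A. and Kalai, A. Universal portfolios with and without transaction costs. *Machine Learning*, 35(3), 1999.

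Chen, J., Tian, J., and Quinn, C. J. Causal logistic bandits with counterfactual fairness constraints. *ICML*, PMLR 267:9146–9175, 2025.

Chen, J., Tian, J., and Quinn, C. J. A causal decomposition approach for fair contextual multi-armed bandits. *ICML*, 2026.

Clerico, E., Flynn, H., Kotłowski, W., and Neu, G. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.

Faury, L., Abeille, M., Calauzènes, C., and Fercoq, O. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

Huh, J., Bae, S., and Lee, D. Minimax optimal regret for causal logistic bandits with counterfactual fairness. arXiv:2610.01377, 2026.

Lee, J., Yun, S.-Y., and Jun, K.-S. Improved regret bounds of (multinomial) logistic bandits via regret-to-confidence-set conversion. *AISTATS*, 2024a.

Lee, J., Yun, S.-Y., and Jun, K.-S. A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*, 2024b.

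Liu, X., Li, B., Shi, P., and Ying, L. An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints. *NeurIPS*, 2021.

Neely, M. J. Dynamic optimization and learning for renewal systems. arXiv:1011.5942, 2010.

Ville, J. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Zhou, X. and Ji, B. On kernelized multi-armed bandits with constraints. *NeurIPS*, 2022.

## Organization of the Appendix

- Appendices A, B and C prove Propositions 1, 2 and 3, which completes the proof of Theorem 1.
- Appendix D proves Proposition 4, which Theorem 1 does not use.

## A. Confidence Sets

**Validity.** For fixed $\theta$, the likelihood ratio $e^{\mathcal L_t(\theta_*)-\mathcal L_t(\theta)}$ is a nonnegative martingale with initial value $1$. So is its average $M_t$ over $\theta$ uniform in $\mathcal B$. By Ville's inequality, with probability at least $1-\alpha$ we have $M_t\le1/\alpha$ for all $t$.

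Let $q=(e+St/(4n))^{-1}$. The ball $(1-q)\hat\theta_t+q\mathcal B$ lies in $\mathcal B$ and has relative volume $q^n$. Its points are within $2Sq$ of $\hat\theta_t$, so their loss exceeds $\mathcal L_t(\hat\theta_t)$ by at most $2Stq\le8n$. Hence

$$
1/\alpha\ \ge\ M_t\ \ge\ q^n\exp\big(\mathcal L_t(\theta_*)-\mathcal L_t(\hat\theta_t)-8n\big).
$$

Taking logarithms gives $\mathcal E$. Since $\Lambda_t+8n\le\beta_t^2$, it follows that $\theta_*\in\mathcal C_t$.

**Width.** Work on $\mathcal E$ and fix $\theta\in\mathcal C_t$. Put $h=\theta-\theta_*$, so that $\|h\|_2\le2S$, and let

$$
\psi(u)=\mathcal L_t(\theta_*+uh)-\mathcal L_t(\hat\theta_t),\qquad0\le u\le1 .
$$

This function is convex, and it is nonnegative because the segment lies in $\mathcal B$. We have $\psi(0)\le9\Lambda$ and $\psi(1)\le10S\Lambda$. Convexity then gives $\psi(1/S)\le\psi(0)+\psi(1)/S\le19\Lambda$.

By the mean value theorem for second differences, some $u\in(0,1/S)$ satisfies

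$$
\frac{\psi''(u)}{4S^2}=\psi(0)-2\psi\Big(\frac1{2S}\Big)+\psi\Big(\frac1S\Big)\le28\Lambda .
$$

Since $|u\,x_s^\top h|\le2$, inequality (2) gives

$$
\psi''(u)=\sum_{s<t}\dot g(x_s^\top\theta_*+u\,x_s^\top h)(x_s^\top h)^2
\ \ge\ e^{-2}\sum_{s<t}\dot g(x_s^\top\theta_*)(x_s^\top h)^2 .
$$

The identity matrix and the term $s=t$ contribute at most $4S^2+S^2$ to $\|h\|_{H_t}^2$. Therefore

$$
\|h\|_{H_t}^2\le112e^2S^2\Lambda+5S^2\le900S^2\Lambda .\qquad∎
$$

## B. Logistic Prediction Error Bounds

Let $v_t=z_t^\top(\theta_t-\theta_*)$ and $\omega_t=\dot g(z_t^\top\theta_*)\in[1/\kappa_{\mathcal Z},1/4]$. Cauchy–Schwarz and Proposition 1 give $v_t^2\le900S^2\Lambda\|z_t\|^2_{H_t^{-1}}$. By Definition 1,

$$
Q:=\sum_t\omega_tv_t^2\le900S^2\Lambda^2\,\Gamma(z_{1:T}).
$$

Taylor's theorem and (2) give $e_t(z_t)\le\omega_t|v_t|+v_t^2/8$. Summing and using Cauchy–Schwarz again,

$$
\sum_te_t(z_t)\le\tfrac12\sqrt{TQ}+\tfrac18\kappa_{\mathcal Z}Q\le B(\Gamma(z_{1:T})).
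$$

For the played features, the rank-one determinant formula gives

$$
\dot g(x_t^\top\theta_*)\|x_t\|_{H_t^{-1}}^2=1-\frac{\det H_{t-1}}{\det H_t}\le\log\frac{\det H_t}{\det H_{t-1}} .
$$

The right side sums to $\log\det H_T$. Since $\operatorname{tr}H_T\le n+T/4$, the AM–GM inequality bounds this by $n\log(1+T/(4n))\le\Lambda$. Thus $\Gamma(x_{1:T})=1$. ∎

## C. Regret and Constraint Violations of the Dual Update

We use $r_t\ge0$, $\hat r_t\le1$, $|\hat c_t|\le1$ and $0\le\phi_t\le\rho$.

**Regret.** Average (3) over $\pi_t^*$ and use $c_t(\pi_t^*)\le0$ to get

$$
r_t(\pi_t^*)-\hat r_t\le-\phi_t\hat c_t+(1+2\rho)\xi_t .
$$

Projection onto $[0,\rho]$ does not increase absolute values, so $\phi_{t+1}^2\le\phi_t^2+2\phi_t\hat c_t/\eta+1/\eta^2$. Telescoping from $\phi_1=0$ gives

$$
-\sum_t\phi_t\hat c_t\le\frac T{2\eta}=\tfrac12\rho\sqrt T .
$$

The first bound follows.

**Constraint violations.** Average (3) over $\pi_{t,0}$ to get

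$$
\phi_t\hat c_t\le1-\delta\phi_t+(1+2\phi_t)\xi_t .
$$

If $\phi_t\ge\rho/2$, then $\phi_t\ge1/\delta\ge1$, and this inequality gives $\hat c_t\le3\xi_t$. If $\phi_t<\rho/2$, then $\phi_t+\hat c_t/\eta\le\rho$, because $1/\eta\le\rho/2$ for $T\ge4$. In both cases,

$$
\phi_t+\frac{\hat c_t-3\xi_t}\eta\ \le\ \min\Big\{\rho,\ \phi_t+\frac{\hat c_t}\eta\Big\}\ \le\ \phi_{t+1}.
$$

Telescoping gives $\sum_t(\hat c_t-3\xi_t)\le\eta\phi_{T+1}\le\eta\rho=\sqrt T$. ∎

## D. Coverage under Covariate Diversity

We use the trace method of Ahlswede & Winter (2002). It rests on the Golden–Thompson inequality, $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric matrices $U,V$.

Let $X_t=H_t-H_{t-1}$. Then $0\preceq X_t\preceq I$, so $e^{-X_t}\preceq I-X_t/2$. Given the first $t-1$ rounds, $d_t$ is a function of the new context, so $\mathbb E_{t-1}X_t\succeq\sigma I$. Therefore

$$
\mathbb E_{t-1}\operatorname{tr}e^{-H_t}\le(1-\sigma/2)\operatorname{tr}e^{-H_{t-1}} .
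$$

Thus $e^{\sigma t/2}\operatorname{tr}e^{-H_t}$ is a nonnegative supermartingale with initial value at most $n$. Let $\lambda_t\ge1$ be the smallest eigenvalue of $H_t$. By Ville's inequality, with probability at least $1-\alpha$, every $t$ satisfies

$$
\sigma t/2\le\lambda_t+\log(n/\alpha)\le\lambda_t\log(en/\alpha).
$$

On this event, every feature $z$ has

$$
\dot g(z^\top\theta_*)\|z\|^2_{H_t^{-1}}\le\frac1{4\lambda_t}\le\frac{\log(en/\alpha)}{2\sigma t}.
$$

Summing over $t$ and using $\sum_{t\le T}1/t\le\log(eT)$ proves Proposition 4. ∎
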